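# A Short Proof of the Min-Max Regret for Combined Batch and Online Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fogel and Feder found the leading term of the min-max regret for predicting L symbols of a multinomial source from N training symbols. Their proof rests on the Bernstein-polynomial analysis of Braess and Sauer and on a lower bound of Krichevskiy. We give a short proof that needs neither result. One inequality for a binomial variable covers the whole simplex, edges included, and the converse is a Beta integral. The bounds are explicit and also determine the order of the second term. We include a direct proof of the accompanying Redundancy-Capacity Theorem.**

## I. Introduction

In universal prediction with log-loss, a learner assigns probabilities to future symbols and is compared with a predictor that knows the source. An online learner starts without data and predicts a long sequence, while a batch learner sees a training set and predicts one symbol. Fogel and Feder [1] studied the intermediate problem, with N training symbols and L test symbols. Their main quantitative result [1, Theorem 2] is that, for memoryless sources over m letters, the min-max regret is

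$$R^*=\frac1L\sum_{k=0}^{L-1}\left[\frac{m-1}{2(N+k)}+o\left(\frac1{N+k}\right)\right]. \tag{1}$$

The argument in [1] sums two known one-step bounds, and all the difficulty lies in those bounds. The upper bound is the delicate one, because near the edges of the simplex no "add-β" rule attains the constant $(m-1)/2$.

This paper proves (1) from first principles. The idea is to compare the logarithm of a smoothed count with a harmonic number, whose binomial expectation is known exactly. That expectation has a positive remainder, which is large enough to pay for the rare letters. No division of the simplex into regions, Poisson limit or moment expansion is then needed. The only estimate we import is the textbook expansion of the harmonic numbers.

Section II reviews earlier work and Section III defines the problem. Section IV treats the other theorem of [1], the Redundancy-Capacity Theorem. Section V, which does not depend on Section IV, contains our main contribution, the proof of (1). Section VI concludes.

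## II. Previous Works

### A. Online Prediction

For $N=0$, the min-max regret is a channel capacity [2], [3], [4]. Versions with a training set appear in Komaki [5], in [1], and in Bondaschi and Gastpar [6], [7]. The proof in [1] invokes a minimax theorem. Those in [5] and [6] differentiate at a maximizing prior, which is already a short argument when such a prior exists and gives every training sequence positive probability.

Our proof in Section IV needs neither assumption. It combines two known ideas: deriving a minimax equality from an online algorithm, as in Freund and Schapire [8], and the volume argument of Blum and Kalai [9] for Cover's universal portfolio.

### B. Batch Learning

For one test symbol after n training symbols, Krichevskiy [10] proved the lower bound $\frac{m-1}{2n}+o(\frac1n)$. He also showed that the best add-β rule has the constant $0.509\ldots$ in place of $1/2$.

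Braess and Sauer [11] attained $1/2$ by adding $1/2$ to a zero count, $1$ to a count of one, and $3/4$ to larger counts. Their analysis develops sharp estimates for the Bernstein approximation of the entropy function and treats the edges separately. It is the closest work to ours, and we know of no other proof of this upper bound on the closed simplex. The idea of modifying the two smallest counts, and the values used there, are theirs. We replace $3/4$ by $2/3$ only to simplify the arithmetic.

With the edges excluded, Komaki [12] found the second term for $L=1$. Bondaschi and Gastpar [7] bounded the second term of binary add-β rules for longer test sequences, also away from the edges.

The identities in Lemma 1 below are known. The first is the standard tool for analyzing Laplace's rule, and the second underlies harmonic-number estimators of entropy; see [13], [14]. The posterior entropy formula in our converse is also known [15]. The reduction to one-step prediction follows [1]. What is new is Lemma 2 and its proof, which replace the analysis in [11].

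## III. Formal Problem Statement

Let $\{p_\theta,\theta\in\Theta\}$ be a class of distributions on sequences of length $N+L$ over a finite alphabet. Write $x=y^N$ for the training sequence and $z=(y_{N+1},\ldots,y_{N+L})$ for the test sequence. With natural logarithms, define

$$R(\theta,q)=\frac1L\sum_{x,z}p_\theta(x,z)\log\frac{p_\theta(z|x)}{q(z|x)},\qquad R^*=\inf_q\sup_\theta R(\theta,q).$$

Terms with $p_\theta(x,z)=0$ are zero.

In the multinomial case, the symbols are i.i.d. with law $\theta=(\theta_0,\ldots,\theta_{m-1})$, where $m\ge2$ and $\Theta$ is the closed simplex. Every assignment $q(z|x)$ is a product of one-step predictors $q_n(y_{n+1}|y^n)$, and every such product is an assignment. Therefore

$$R(\theta,q)=\frac1L\sum_{n=N}^{N+L-1}r_n(\theta,q_n),\qquad r_n(\theta,q_n)=\mathbf E_\theta\, D\big(\theta\,\|\,q_n(\cdot|Y^n)\big), \tag{2}$$

where $D$ is the Kullback-Leibler divergence.

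## IV. Theoretical Results

For a prior $w$, let $p_w=\int p_\theta\,dw$, and let $I_w=I(Z;\Theta|X)$ be the conditional mutual information. Let $q_w(z|x)=p_w(x,z)/p_w(x)$ be the Bayesian mixture, defined arbitrarily when $p_w(x)=0$.

*Theorem 1 (cf. [1, Theorem 1]):* A min-max optimal assignment exists, and

$$R^*=\sup_w\min_q\int R(\theta,q)\,dw=\sup_w\frac{I_w}{L}.$$

If $w^*$ attains the supremum, then every min-max optimal assignment equals $q_{w^*}$ wherever $p_{w^*}(x)>0$. Such a prior exists whenever the set $\{p_\theta\}$ is closed.

Boundedness of $\Theta$, which is assumed in [1], does not by itself give a maximizing prior. The Bernoulli class with $\theta\in(0,1)$, $N=0$ and $L=1$ is a counterexample.

*Proof of Theorem 1:* Put $C=\sup_w I_w/L$. Splitting the logarithm at $q_w$ gives

$$L\int R(\theta,q)\,dw=I_w+\sum_xp_w(x)\,D\big(q_w(\cdot|x)\,\|\,q(\cdot|x)\big). \tag{3}$$

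This proves the second equality and shows that $R^*\ge C$.

For the reverse inequality, let $Q$ be the polytope of all assignments and let $K$ be its dimension. The function

$$f_\theta(q)=e^{-LR(\theta,q)}=\prod_{x,z:\,p_\theta(x,z)>0}\left(\frac{q(z|x)}{p_\theta(z|x)}\right)^{p_\theta(x,z)}$$

is a weighted geometric mean. It is therefore continuous and concave on $Q$, and positive in the relative interior.

Fix $\rho<R^*$. For any finite nonzero measure $\mu$ on $Q$, some $\theta$ has regret above $\rho$ at the barycenter of $\mu$. Jensen's inequality then gives $\int f_\theta\,d\mu\le e^{-L\rho}\mu(Q)$. Start with the uniform probability measure $\mu_0$, and replace $\mu$ by $f_\theta\,\mu$ in this way $T$ times. This produces $\theta_1,\ldots,\theta_T$ with

$$\int\prod_{t=1}^Tf_{\theta_t}\,d\mu_0\le e^{-TL\rho}.$$

Let $w$ be the empirical distribution of these points, and let $0<\epsilon<1$. The set $(1-\epsilon)q_w+\epsilon Q$ has $\mu_0$-measure $\epsilon^K$. On it $q\ge(1-\epsilon)q_w$, so the integrand is at least $(1-\epsilon)^Te^{-TI_w}$. Hence

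$$\epsilon^{K/T}(1-\epsilon)e^{-LC}\le e^{-L\rho}.$$

Letting $T\to\infty$ and then $\epsilon\to0$ gives $\rho\le C$. Thus $R^*=C$.

An optimal assignment exists because $\inf_\theta f_\theta$ is upper semi-continuous on the compact set $Q$. Inserting an optimal assignment and $w^*$ in (3) forces the last sum to vanish, which identifies the assignment.

Finally, $I_w$ is a continuous function of the $w$-average of the vector $(p_\theta,H_\theta(Z|X))$. For a closed class these averages form the convex hull of a compact set in a Euclidean space. That hull is compact, so the supremum is attained. ■

## V. Multinomial Distribution

Define

$$\ell_n=\frac{m-1}{2(n+2m)}-\frac{m^2}{6(n+2m)^2},\qquad 
u_n=\begin{cases}\dfrac{m-1}{2(n+1)}+\dfrac1{12(n+1)^2},&n\ge25,\\[2mm] \log m,&n<25.\end{cases}$$

*Theorem 2:* In the multinomial case, for all $m\ge2$, $N\ge0$ and $L\ge1$,

$$\frac1L\sum_{n=N}^{N+L-1}\ell_n\;\le\;R^*\;\le\;\frac1L\sum_{n=N}^{N+L-1}u_n. \tag{4}$$

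For $n\ge1$, both $\ell_n$ and $u_n$ equal $\frac{m-1}{2n}+O(n^{-2})$, with a constant depending only on m. So (4) implies (1) for all $N,L\ge1$, with each error term improved to $O((N+k)^{-2})$. It also covers $N=0$, where the first summand of (1) is undefined.

Let $h_k=\sum_{i=1}^k\frac1i-\gamma$, where $\gamma$ is Euler's constant and $h_0=-\gamma$. The standard expansion [16, Section 6.3] states that for every integer $i\ge1$,

$$h_i=\log i+\frac1{2i}-\frac1{12i^2}+\frac{\epsilon_i}{120i^4},\qquad 0<\epsilon_i<1.$$

In particular,

$$\frac1{2i}-\frac1{12i^2}\le h_i-\log i\le\frac1{2i}-\frac3{40i^2}. \tag{5}$$

*Lemma 1:* Let $X\sim\mathrm{Bin}(n,p)$ with $0<p\le1$, and put $\bar p=1-p$. Then

$$\mathbf E\,\frac1{X+1}=\frac{1-\bar p^{\,n+1}}{(n+1)p}, \tag{6}$$

$$\mathbf E\,h_X-h_n-\log p=\sum_{i>n}\frac{\bar p^{\,i}}{i}\ge\frac{\bar p^{\,n+1}}{1+np}. \tag{7}$$

*Proof:* Equation (6) follows from $\frac1{k+1}\binom nk=\frac1{n+1}\binom{n+1}{k+1}$.

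Now reveal the trials one at a time. When the current count is k, the next trial increases $h_k$ by $\frac1{k+1}$ with probability p. By (6), the mean increase at trial i is $(1-\bar p^{\,i})/i$. Summing over $i\le n$ and using $\log p=-\sum_{i\ge1}\bar p^{\,i}/i$ gives the equality in (7).

Let G be geometric on $\{1,2,\ldots\}$ with mean $1/p$. By Jensen's inequality,

$$\sum_{i>n}\frac{\bar p^{\,i}}{i}=\frac{\bar p^{\,n+1}}{p}\,\mathbf E\,\frac1{n+G}\ge\frac{\bar p^{\,n+1}}{p\,(n+1/p)}.\qquad ■$$

Our learner gives a letter that has appeared k times the weight

$$d(0)=\tfrac12,\qquad d(1)=2,\qquad d(k)=k+\tfrac23\quad(k\ge2).$$

The following inequality is the heart of the proof.

*Lemma 2:* Let $X\sim\mathrm{Bin}(n,p)$ with $n\ge25$ and $0\le p\le1$. Then

$$(n+1)\,p\left(\mathbf E\log\frac{d(X)}p-h_n\right)\ge\mathbf E\,d(X)-np-\frac12, \tag{8}$$

where the left side is zero at $p=0$.

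*Proof:* Both sides vanish at $p=0$, so assume $p>0$.

We first compare $\log d(k)$ with $h_k$. For $0\le v\le\frac13$,

$$-\log(1-v)\le v+\frac{v^2}2+\frac{v^3}{3(1-v)}\le v+\frac23v^2.$$

Take $i=k+1$ and $v=\frac1{3i}$. Since $\frac2{27}<\frac3{40}$, the upper bound in (5) gives, for every $k\ge0$,

$$\log\left(k+\tfrac23\right)\ge\log i-\frac1{3i}-\frac2{27i^2}\ge h_i-\frac5{6i}=h_k+\frac1{6(k+1)}.$$

The weights $d(0)$ and $d(1)$ differ from $k+\frac23$ by the factors $\frac34$ and $\frac65$. As $\log\frac34>-0.3$ and $\log\frac65>0.18$, we obtain

$$\log d(k)\ge h_k+\frac1{6(k+1)}-0.3\cdot\mathbf 1_{\{k=0\}}+0.18\cdot\mathbf 1_{\{k=1\}}. \tag{9}$$

Take expectations, using Lemma 1 together with $P(X=0)=\bar p^{\,n}$ and $P(X=1)=np\,\bar p^{\,n-1}$:

$$\mathbf E\log\frac{d(X)}p-h_n\ge\frac{1-\bar p^{\,n+1}}{6(n+1)p}+\bar p^{\,n-1}B,\qquad B=\frac{\bar p^{\,2}}{1+np}-0.3\,\bar p+0.18\,np.$$

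For $b>0$ we have $a^2/b\ge2ta-t^2b$. Apply this to the first term of B with $t=0.4$. Since $0.02\,n\ge0.5$,

$$B\ge0.5\,\bar p+0.02\,np-0.16\ge0.34>\tfrac13.$$

The left side of (8) is therefore at least

$$\frac{1-\bar p^{\,n}}6+\frac{np\,\bar p^{\,n-1}}3.$$

This equals the right side of (8), because $d(k)=k+\frac23-\frac16\mathbf 1_{\{k=0\}}+\frac13\mathbf 1_{\{k=1\}}$. ■

*Proof of Theorem 2:* Let $X_j$ be the number of appearances of the letter j in $Y^n$. Given $\theta$, we have $X_j\sim\mathrm{Bin}(n,\theta_j)$.

We begin with achievability. For $n<25$ use the uniform predictor, whose regret is at most $\log m$. For $n\ge25$ use

$$q_n(j|Y^n)=\frac{d(X_j)}S,\qquad S=\sum_jd(X_j).$$

We bound $\log S$ by its tangent at $n+1$, and sum (8) over the letters with $p=\theta_j$:

$$\begin{aligned}
r_n(\theta,q_n)&=\mathbf E\log S-\sum_j\theta_j\,\mathbf E\log\frac{d(X_j)}{\theta_j}\\
&\le\left[\log(n+1)+\frac{\mathbf ES-n-1}{n+1}\right]-\left[h_n+\frac{\mathbf ES-n-m/2}{n+1}\right]\\
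&=\frac m{2(n+1)}-\big(h_{n+1}-\log(n+1)\big)\;\le\;u_n.
\end{aligned}$$

The last step is (5). The bound holds for every $\theta$, so (2) gives the upper bound in (4).

For the converse, draw $\theta$ from the Dirichlet$(2,\ldots,2)$ prior, whose density is proportional to $\prod_j\theta_j$. Given $Y^n$, the coordinate $\theta_j$ has the law $\mathrm{Beta}(a_j,A-a_j)$, where $a_j=X_j+2$ and $A=n+2m$.

For integers $0<a<A$ and $V\sim\mathrm{Beta}(a,A-a)$, the Beta integral gives

$$\mathbf E\,V^s=\prod_{i=a}^{A-1}\frac i{i+s},\qquad s>-a. \tag{10}$$

The value and the derivative at $s=1$ are $\mathbf EV=\frac aA$ and $\mathbf E[V\log V]=\frac aA(h_a-h_A)$. The posterior expected log-loss is smallest when the prediction is the posterior mean. Hence, for every $q_n$, (5) yields

$$\begin{aligned}
\mathbf E\big[D(\theta\,\|\,q_n(\cdot|Y^n))\,\big|\,Y^n\big]&\ge\sum_j\frac{a_j}A\Big[(h_{a_j}-\log a_j)-(h_A-\log A)\Big]\\
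&\ge\frac{m-1}{2A}-\frac1{12A^2}\sum_j\frac A{a_j}.
\end{aligned}$$

By Jensen's inequality, $A/a_j=1/\mathbf E[\theta_j|Y^n]\le\mathbf E[1/\theta_j\,|\,Y^n]$. Applying (10) to the prior marginal $\mathrm{Beta}(2,2m-2)$ at $s=-1$, we get

$$\mathbf E[A/a_j]\le\mathbf E[1/\theta_j]=2m-1.$$

The prior average of $r_n(\theta,q_n)$ is thus at least $\frac{m-1}{2A}-\frac{m(2m-1)}{12A^2}\ge\ell_n$. The prior is the same for all n, and a supremum is at least an average. So (2) gives the lower bound in (4). ■

Fogel and Feder conjectured that the second term of the regret is proportional to $\sum_{k}(N+k)^{-2}$. Theorem 2 confirms this order of magnitude and determines the sign, although it does not identify a limiting constant.

*Corollary 1:* For $N\ge25$ and $L\ge1$, with all sums over $N\le n<N+L$,

$$\frac{m-1}3\sum_n\frac1{n^2}\;\le\;\sum_n\frac{m-1}{2n}-LR^*\;\le\;2m^2\sum_n\frac1{n^2}.$$

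*Proof:* For $n\ge25$,

$$\frac{m-1}{2n}-u_n\ge\left(\frac{25}{52}-\frac1{12}\right)\frac{m-1}{n^2}\ge\frac{m-1}{3n^2},\qquad \frac{m-1}{2n}-\ell_n\le\frac{m(m-1)+m^2/6}{n^2}\le\frac{2m^2}{n^2}.$$

Sum these inequalities and use (4). ■

*Remark:* The same proof handles the original rule of [11], in which $d(k)=k+\frac34$ for $k\ge2$. Inequality (9) then holds with $\frac14$, $0.366$ and $0.1453$ in place of $\frac16$, $0.3$ and $0.18$. To see this, take $v=\frac1{4i}$ for $k\ge2$, and evaluate the cases $k=0,1$ directly. Lemma 2 now requires $B\ge\frac14$, which the choice $t=0.381$ gives for $n\ge3000$.

## VI. Conclusions and Future Work

We have derived the multinomial min-max regret of [1] without the results of [10] and [11]. The upper bound reduces to a harmonic-number identity, Jensen's inequality and the completion of a square. The lower bound follows from the same harmonic-number estimate under a Dirichlet prior. Together they show that the second term is negative and has the conjectured order, with the edges included.

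We have not determined the constant of the second term on the closed simplex, and it would be interesting to compare it with the interior constant of [12]. Another question is whether an inequality like (8) holds for the transition counts of a Markov source.
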